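\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Partially Damped Flexible Satellite Model]
{Stability and Sharp Decay Rates for a Partially Damped Flexible Satellite Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{93D23, 93C20, 47D06, 35B40, 74K10.}
\keywords{Coupled PDE-ODE system, Euler--Bernoulli beam, exponential stability, polynomial stability, output regulation.}

\begin{document}

\begin{abstract}
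We study a PDE-ODE model of a satellite in which finitely many Euler--Bernoulli panels are clamped to a rigid body. The densities and stiffnesses have bounded variation and positive lower bounds, and the viscous damping is bounded, nonnegative and nonzero. We give necessary and sufficient conditions for exponential stability. In particular, it suffices to damp a set of positive measure in each panel. If there are two panels, one of them undamped, and the derivatives of the densities and stiffnesses have bounded variation, then the model is exponentially stable if and only if the effective length of the damped panel is an odd multiple of that of the undamped panel. For all other ratios the classical solutions decay at the optimal rate $1/t$. With less regular coefficients every rate $t^{-r}$, $r>1$, occurs. We also determine when robust output regulation of sinusoidal signals is possible.
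\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much damping a flexible satellite needs in order to be exponentially stable. The satellite consists of a rigid body and $N\geq1$ panels. With $\xi$ measuring the distance from the body, the model is
\begin{equation}\label{model}
\begin{gathered}
\rho_j\ddot w_j+(p_jw_j'')''+\gamma_j\dot w_j=0,\qquad 0<\xi<\ell_j,\ t>0,\\
m\ddot w_c(t)=-\sum_{j}(p_jw_j'')'(0,t)+u_1(t),\\
I_m\ddot\theta_c(t)=\sum_{j}\sigma_j(p_jw_j'')(0,t)+u_2(t),\\
(p_jw_j'')(\ell_j,t)=(p_jw_j'')'(\ell_j,t)=0,\\
\dot w_j(0,t)=\dot w_c(t),\qquad \dot w_j'(0,t)=\sigma_j\dot\theta_c(t),
\end{gathered}
\end{equation}
for $j=1,\dots,N$. Here $w_j(\xi,t)$ is the displacement of panel $j$, and $\sigma_j\in\{-1,1\}$ indicates the side on which the panel is mounted. The body has mass $m>0$, moment of inertia $I_m>0$, position $w_c$ and angle $\theta_c$. The input is $u=(u_1,u_2)$ and the output is $y=(\dot w_c,\dot\theta_c)$.

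We assume throughout that the mass per unit length $\rho_j(\xi)$ and the bending stiffness $p_j(\xi)$ have bounded variation and positive lower bounds, and that $0\leq\gamma_j\in L^\infty(0,\ell_j)$. Panel $j$ is called \emph{damped} if $\gamma_j>0$ on a set of positive measure, and \emph{undamped} otherwise. We always assume that at least one panel is damped, since otherwise the energy is conserved. A panel is called \emph{regular} if $\rho_j$ and $p_j$ are absolutely continuous and their derivatives have bounded variation. The \emph{effective length} of panel $j$ is
\[
\tau_j=\int_0^{\ell_j}(\rho_j/p_j)^{1/4}\,d\xi .
\]

Govindaraj, Humaloja and Paunonen \cite[Thm.~3.1]{GHP} proved that \eqref{model} is exponentially stable for two identical panels on opposite sides of the body, with constant coefficients and the same constant damping $\gamma>0$ on both. Their proof estimates an explicit transfer function, which is diagonal because of the symmetry.

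Our first contribution is a characterization of exponential stability for the whole class \eqref{model} (Theorem \ref{thm.main}). Let $\Omega_j$ be the set of natural frequencies of panel $j$ when its root is held fixed and its damping is removed. For a satellite with two panels our results are as follows.
\begin{enumerate}
\item If both panels are damped, the model is exponentially stable. This contains the theorem of \cite{GHP}.
\item If only panel $1$ is damped, the model is exponentially stable if and only if $\sup_{\lambda\in\Omega_2}\dist(\lambda,\Omega_1)<\infty$. In any case the energy norm of classical solutions is $O(1/t)$.
\item If both panels are regular, the condition in (2) holds if and only if $\tau_1/\tau_2$ is an odd integer. When it fails, the rate $1/t$ is optimal (Theorem \ref{thm.odd}).
\item Without regularity, the optimal rate in (2) can be $t^{-r}$ for any $r>1$, even when $\tau_1=\tau_2$ (Theorem \ref{thm.rates}).
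\end{enumerate}
In particular, the satellite of \cite{GHP} stays exponentially stable when the damping is removed everywhere except on an arbitrarily small set of positive measure in one panel. The mechanism is resonance. A vibration of frequency $\omega$ in the undamped panel moves the body with relative amplitude $O(\omega^{-1/2})$, and the damped panel makes up for this loss only if it has a natural frequency within a bounded distance of $\omega$. With several undamped panels, two further conditions enter the characterization, and we obtain decay rates only when these two conditions hold.

Our second contribution concerns the robust output regulation problem of \cite{GHP}. We show that it is solvable if and only if the model is exponentially stable and no signal frequency is a natural frequency of an undamped panel (Theorem \ref{thm.reg}). The passive controller of \cite{RW,Pau} then solves it.

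Several earlier works treat related models. Exponential decay under locally distributed damping was derived from spectral gap conditions in \cite{CFNS}, and boundary stabilization of chains of nonuniform beams was studied in \cite{Aug}. The smoothing of waves that cross a point mass was analysed for strings in \cite{HZ}. For beams joined by point masses, the spectrum and boundary controllability were studied in \cite{CZ,MR,BB}. Polynomial decay for a single beam with a damped tip body is the subject of \cite{FP,Zhou}, and \cite{NPS} bounds the resolvent of a coupled passive system in terms of its components. We are not aware of an earlier necessary and sufficient condition for \eqref{model}, or of a result on its exponential stability with an undamped panel.

Our proofs use the classical splitting of a solution into travelling and evanescent waves (see \cite{Nai}), which we carry out for coefficients of bounded variation. The passage from estimates for the undamped operator to upper and lower resolvent bounds follows ideas of \cite{CPSST}.

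Section \ref{sec.abs} sets up the state space formulation. Section \ref{sec.sta} contains the stability theorems and their proofs, Section \ref{sec.reg} deals with output regulation, and Section \ref{sec.con} concludes.

\subsection{Notation}
All spaces are complex. The domain, range and resolvent set of an operator $A$ are $D(A)$, $\mathcal R(A)$ and $\varrho(A)$, and $R(\lambda,A)=(\lambda-A)^{-1}$. We write $a\lesssim b$ if $a\leq Cb$ with a constant that may depend on the parameters of the model but not on the frequency, the time or the functions being estimated. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Abstract Formulation of the Model}\label{sec.abs}

\subsection{The Coupled PDE-ODE System}
Let $L^2_{\rho_j}$ and $L^2_{p_j}$ be the weighted $L^2$ spaces on $(0,\ell_j)$. The velocities $v=((v_j)_j,z,\theta)$ belong to $X_1=\prod_jL^2_{\rho_j}\times\CC^2$, normed by
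\[
\norm v^2=\sum_j\int_0^{\ell_j}\rho_j|v_j|^2\,d\xi+m|z|^2+I_m|\theta|^2,
\]
and the curvatures $g=(g_j)_j$ belong to $X_2=\prod_jL^2_{p_j}$. Define $Qv=(v_j'')_j$ on
\[
D(Q)=\{v\in X_1: v_j\in H^2,\ v_j(0)=z,\ v_j'(0)=\sigma_j\theta\text{ for all }j\}.
\]
This operator is closed, densely defined and maps onto $X_2$. Integration by parts shows that $D(Q^*)$ consists of all $g$ with $p_jg_j\in H^2$ and $(p_jg_j)(\ell_j)=(p_jg_j)'(\ell_j)=0$, and that
\[
Q^*g=\Big(\big(\rho_j^{-1}(p_jg_j)''\big)_j,\ \frac1m\sum_j(p_jg_j)'(0),\ -\frac1{I_m}\sum_j\sigma_j(p_jg_j)(0)\Big).
\]
Let $\Gamma v=((\gamma_jv_j/\rho_j)_j,0,0)$. With $v=((\dot w_j)_j,\dot w_c,\dot\theta_c)$, $g=(w_j'')_j$ and $x=(v,g)$, the model becomes $\dot x=Ax+Bu$, $y=Cx$ on $X=X_1\times X_2$, where
\[
A=\begin{bmatrix}-\Gamma&-Q^*\\ Q&0\end{bmatrix},\qquad D(A)=D(Q)\times D(Q^*),\qquad Cx=(z,\theta),\qquad B=C^*.
\]
For the satellite of \cite{GHP}, this is unitarily equivalent to the formulation used there.

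The operator $A_0$ obtained by deleting $\Gamma$ is skew-adjoint, and
\begin{equation}\label{diss}
\re\langle(i\omega-A)x,x\rangle=\norm{\Gamma^{1/2}v}^2=\sum_j\int_0^{\ell_j}\gamma_j|v_j|^2\,d\xi,\qquad\omega\in\R.
\end{equation}
Hence $A$ generates a contraction semigroup $T(t)$. The graph norm of $A$ controls the $H^2$ norms of $v_j$ and $p_jg_j$, so $A$ has compact resolvent. The same is true of the nonnegative self-adjoint operator $L=Q^*Q$. If $v\in D(L)$ and $\omega\neq0$, then
\begin{equation}\label{lift}
(i\omega-A)\big(v,(i\omega)^{-1}Qv\big)=\big((i\omega)^{-1}(L-\omega^2)v+\Gamma v,\ 0\big).
\end{equation}

\subsection{The Natural Frequencies of the Panels}
Let
\[
\mathcal D_j=\{w\in H^2(0,\ell_j): p_jw''\in H^2,\ (p_jw'')(\ell_j)=(p_jw'')'(\ell_j)=0\}.
\]
The operator $w\mapsto\rho_j^{-1}(p_jw'')''$ on $\{w\in\mathcal D_j:w(0)=w'(0)=0\}$ is self-adjoint and strictly positive in $L^2_{\rho_j}$, and it has compact resolvent. We fix an orthonormal basis of real eigenfunctions and call them the \emph{modes} of the panel. The \emph{frequency} of a mode is the square root of its eigenvalue, and $\Omega_j$ is the set of these frequencies.

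Suppose that some panel is undamped. We list the modes of all the undamped panels in one sequence, with frequencies $\lambda_1\leq\lambda_2\leq\cdots$. If the $n$th mode is $\phi$ and belongs to panel $j$, let $\Phi_n\in D(L)$ have $j$th component $\phi$ and all other components zero. The vectors $\Phi_n$ are orthonormal, $\Gamma\Phi_n=0$, and
\begin{equation}\label{loads}
(L-\lambda_n^2)\Phi_n=(0,P_n),\qquad P_n=\Big(\frac{(p_j\phi'')'(0)}m,\ -\frac{\sigma_j(p_j\phi'')(0)}{I_m}\Big)\in\R^2.
\end{equation}
Finally, we set
\[
\Delta_n=\min\{\dist(\lambda_n,\Omega_j):\text{ panel $j$ is damped}\}.
\]

\section{Stability of the Model}\label{sec.sta}

When some panel is undamped, stability is decided by three conditions.
\begin{enumerate}
\item[(S1)] For each $\lambda>0$, the family $(P_n)_{n:\,\lambda_n=\lambda}$ is linearly independent.
\item[(S2)] $\liminf_{n\to\infty}(\lambda_{n+1}-\lambda_n)>0$.
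\item[(S3)] $\sup_n\Delta_n<\infty$.
\end{enumerate}

\begin{theorem}\label{thm.main}
If all panels are damped, then $T(t)$ is exponentially stable. If some panel is undamped, then the following hold.
\begin{enumerate}
\item[(a)] $T(t)$ is exponentially stable if and only if {\rm(S1)}, {\rm(S2)} and {\rm(S3)} hold.
\item[(b)] If exactly one panel is undamped, then {\rm(S1)} and {\rm(S2)} hold.
\item[(c)] Assume {\rm(S1)} and {\rm(S2)}. Then $i\R\subset\varrho(A)$ and
\[
\norm{R(i\omega,A)}\lesssim1+\Delta_n^2,\qquad\omega\in\R,
\]
where $n$ minimizes $|\lambda_n-|\omega||$. There are real numbers $s_n=\lambda_n+O(1)$ such that $\norm{R(is_n,A)}\gtrsim1+\Delta_n^2$. For $\alpha>0$ we have
\[
\norm{T(t)A^{-1}}=O(t^{-1/\alpha})\quad\Longleftrightarrow\quad\Delta_n^2=O(\lambda_n^\alpha),
\]
and both statements are true for $\alpha=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm.odd}
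Assume that all panels are regular, that some panel is undamped, and that {\rm(S1)} and {\rm(S2)} hold. Then $T(t)$ is exponentially stable if and only if for each undamped panel $j_0$ there is a damped panel $j$ such that $\tau_j/\tau_{j_0}$ is an odd integer. Otherwise $\norm{T(t)A^{-1}}\asymp t^{-1}$ for large $t$.
\end{theorem}

\begin{theorem}\label{thm.rates}
Let $0<\beta<1$, $N=2$ and $\ell_1=\ell_2=1$. Let panel $1$ be damped with $\rho_1=p_1=1$, and let panel $2$ be undamped with $\rho_2=p_2=\exp(2\xi^\beta/\beta)$. Then $\tau_1=\tau_2$, and $\norm{T(t)A^{-1}}\asymp t^{-1/(1-\beta)}$ for large $t$.
\end{theorem}

We use two known criteria for a contraction semigroup on a Hilbert space. It is exponentially stable if and only if $i\R\subset\varrho(A)$ and the resolvent is bounded on $i\R$ \cite{Pru}. If $i\R\subset\varrho(A)$ and $\alpha>0$, then $\norm{T(t)A^{-1}}=O(t^{-1/\alpha})$ if and only if $\norm{R(i\omega,A)}=O(|\omega|^\alpha)$ as $|\omega|\to\infty$ \cite[Thm.~2.4]{BT}.

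We first locate the imaginary eigenvalues. We then estimate a single panel at high frequency, and combine these estimates with the equations of the body to bound the resolvent from both sides. The theorems are proved at the end of the section.

\begin{lemma}\label{lem.axis}
Let $\omega\in\R$ and $x=(v,g)\in D(A)$ satisfy $\Gamma v=0$ and $(i\omega-A)x\in\mathcal R(B)$. Then $Cx=0$, and $x=0$ unless $|\omega|=\lambda_n$ for some $n$. Moreover, $i\R\subset\varrho(A)$ if and only if all panels are damped or {\rm(S1)} holds.
\end{lemma}

\begin{proof}
We have $v_j''=i\omega g_j$ and $(p_jg_j)''=-i\omega\rho_jv_j$. If $\omega=0$, the conditions at $\ell_j$ give $g=0$, and $v_j=z+\sigma_j\theta\xi$. One of these affine functions vanishes on a set of positive measure, so $x=0$.

Let $\omega\neq0$. Then $v_j\in\mathcal D_j$ and $(p_jv_j'')''=\omega^2\rho_jv_j$. The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of the function. Hence $v_j$, $v_j'$, $p_jv_j''$ and $(p_jv_j'')'$ all vanish almost everywhere on $\{\gamma_j>0\}$. Uniqueness for the initial value problem gives $v_j=0$ on every damped panel, and so $z=\theta=0$. Therefore $v=\sum_{\lambda_n=|\omega|}\alpha_n\Phi_n$ for some $\alpha_n\in\CC$, which proves the first claim.

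By \eqref{diss}, this applies to every $x$ with $Ax=i\omega x$. By \eqref{lift} and \eqref{loads}, a vector $v$ of the above form gives such an $x$ if and only if $\sum\alpha_nP_n=0$. The last claim follows because $A$ has compact resolvent.
\end{proof}

In the next three lemmas we fix a panel and omit the index $j$. Norms and inner products are those of $L^2_\rho$. For $k>0$ and $w\in\mathcal D$, define $f$, $Y=(Y_0,\dots,Y_3)$ and $S$ by
\begin{equation}\label{panel}
\begin{gathered}
(pw'')''-k^4\rho w=k^2\rho f,\\
Y=\big(w,\ k^{-1}w',\ k^{-2}pw'',\ k^{-3}(pw'')'\big),\qquad S=\max_{[0,\ell]}|Y|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem.BV}
Let $0\leq\gamma\in L^\infty(0,\ell)$ be nonzero. For all sufficiently large $k$ and all $w\in\mathcal D$,
\begin{align}
S&\lesssim|w(0)|+|Y_3(0)|+k^{-1}\big(|w'(0)|+\norm f\big),\label{estA}\\
S&\lesssim\Big(\int_0^\ell\gamma|w|^2\,d\xi\Big)^{1/2}+k^{-1}\big(|w'(0)|+\norm f\big).\label{estB}
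\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: wave amplitudes.} Put $q=(\rho/p)^{1/4}$, $s(\xi)=\int_0^\xi q$ and $(h_0,\dots,h_3)=(1,q,pq^2,pq^3)$. For $\nu\in\{1,-1,i,-i\}$ define
\begin{equation}\label{amps}
c_\nu=\frac14\sum_{r=0}^3\nu^{-r}\frac{Y_r}{h_r},\qquad\text{so that}\qquad Y_r=h_r\sum_\nu\nu^rc_\nu .
\end{equation}
Since $Y'=(kY_1,\,kY_2/p,\,kY_3,\,k\rho Y_0+k^{-1}\rho f)$, we have the identity of measures
\begin{equation}\label{ampeq}
dc_\nu=\nu kqc_\nu\,d\xi+\frac{\nu q}{4k}f\,d\xi+\frac14\sum_r\nu^{-r}Y_r\,d(1/h_r).
\end{equation}

Let $F=k^{-1}(|w'(0)|+\norm f)$, and let $\eps>0$ be small. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\ell$ and on the upper and lower bounds of $\rho$ and $p$. In particular, they do not depend on $\eps$.

The measure $\mu=\sum_r|d(1/h_r)|$ is finite. By taking its large atoms as nodes and refining, we find $0=\xi_0<\dots<\xi_{b_*}=\ell$ such that the open intervals $I_b=(\xi_{b-1},\xi_b)$ satisfy $\mu(I_b)\leq\eps$. Integrating \eqref{ampeq} gives, on $I_b$,
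\begin{equation}\label{voc}
\begin{aligned}
c_\nu(\xi)&=e^{\nu k(s(\xi)-s(\xi_{b-1}))}c_\nu(\xi_{b-1}+)+O\big(\eps\sup\nolimits_{I_b}|Y|+F\big),\qquad\nu\neq1,\\
c_1(\xi)&=e^{-k(s(\xi_b)-s(\xi))}c_1(\xi_b-)+O\big(\eps\sup\nolimits_{I_b}|Y|+F\big).
\end{aligned}
\end{equation}
These formulas hold almost everywhere and for one-sided limits. Put $y_b=|Y(\xi_b)|$ and, for $1\leq b\leq b_*$,
\[
t_b=y_{b-1}+y_b+F,\qquad a_b=|c_i(\xi_{b-1}+)|+|c_{-i}(\xi_{b-1}+)|.
\]
Set $t_0=t_{b_*+1}=0$. For small $\eps$, \eqref{voc} implies $\sup_{I_b}|Y|\leq Ct_b$. Take $k$ so large that $e^{-k(s(\xi_b)-s(\xi_{b-1}))}\leq\eps$ for all $b$. Then
\begin{equation}\label{small}
\begin{gathered}
|c_1(\xi_{b-1}+)|+|c_{-1}(\xi_b-)|=O(\eps t_b+F),\\
|c_i(\xi_b-)|+|c_{-i}(\xi_b-)|=a_b+O(\eps t_b+F).
\end{gathered}
\end{equation}

\emph{Step 2: the nodes.} Let $\eta_b=a_b+F+\eps(t_{b-1}+t_b+t_{b+1})$. By \eqref{amps} and \eqref{small},
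\[
Y_r(\xi_b)=h_r(\xi_b-)\,c_1(\xi_b-)+O(\eta_b).
\]
If $b=b_*$, the condition $Y_2(\ell)=0$ gives $c_1(\xi_b-)=O(\eta_b)$. If $b<b_*$, then
\[
c_1(\xi_b+)=c_1(\xi_b-)\cdot\frac14\sum_r\frac{h_r(\xi_b-)}{h_r(\xi_b+)}+O(\eta_b).
\]
The sum is at least $1$, and the left side is $O(\eta_b)$ by \eqref{small} for $I_{b+1}$. In both cases $y_b=O(\eta_b)$.

Similarly, $Y_r(\xi_{b-1})=(-1)^rh_r(\xi_{b-1}+)\,c_{-1}(\xi_{b-1}+)+O(\eta_b)$. If $b=1$, we use $|Y_1(0)|\leq F$. If $b>1$, we compute $c_{-1}(\xi_{b-1}-)$ as above and use \eqref{small} for $I_{b-1}$. This gives $y_{b-1}=O(\eta_b)$.

By \eqref{small} we also have $a_b\leq C(\min\{y_{b-1},y_b\}+\eps t_b+F)$. Hence, for small $\eps$,
\begin{equation}\label{rec}
t_b\leq C_1\big(\min\{a_b,y_{b-1},y_b\}+F+\eps t_{b-1}+\eps t_{b+1}\big)
\end{equation}
with $C_1\geq1$ independent of $\eps$. Assume that $16C_1^2\eps\leq1$. For $b\geq2$, \eqref{rec} gives $t_b\leq2C_1t_{b-1}+C_1\eps t_{b+1}$, and downward induction from $b=b_*$ yields $t_b\leq4C_1t_{b-1}$. In the same way, upward induction yields $t_b\leq4C_1t_{b+1}$ for $b<b_*$. Inserting these bounds in \eqref{rec}, we obtain for every $b$
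\begin{equation}\label{chain}
t_b\leq2C_1(a_b+F),\qquad S\leq C(4C_1)^{b_*}t_b .
\end{equation}

\emph{Step 3: the two estimates.} The definition of $c_1(0+)$ and \eqref{small} bound $Y_2(0)$ in terms of the other components of $Y(0)$. Thus
\[
a_1\leq Cy_0\leq C\big(|Y_0(0)|+|Y_3(0)|+\eps t_1+F\big).
\]
For a fixed, sufficiently small $\eps$, this and \eqref{chain} prove \eqref{estA}.

Next choose $b$ with $\int_{I_b}\gamma>0$, and let $\norm\cdot_*$ be the $L^2$ norm for the probability measure on $I_b$ proportional to $\gamma\,d\xi$. Insert \eqref{voc} in $w=\sum_\nu c_\nu$. By the Riemann--Lebesgue lemma in the variable $s$, we have $\int_{I_b}\gamma e^{2iks}\,d\xi\to0$. So for large $k$ the sum of the two oscillating terms has norm at least $a_b/2$. The two real exponentials have norm at most $\eps$ for large $k$, by dominated convergence, and their coefficients are $O(t_b)$. Therefore
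\[
a_b\leq2\norm w_*+C(\eps t_b+F).
\]
For a fixed, sufficiently small $\eps$, this and \eqref{chain} prove \eqref{estB}.
\end{proof}

Let $\phi_n$ be the modes of the panel, with frequencies $k_n^2$, where $0<k_1\leq k_2\leq\cdots$. Put $V_n=(p\phi_n'')'(0)$ and $M_n=(p\phi_n'')(0)$. Integration by parts in \eqref{panel} gives, for all $k>0$,
\begin{equation}\label{green}
(k_n^4-k^4)\langle w,\phi_n\rangle=k^2\langle f,\phi_n\rangle-V_nw(0)+M_nw'(0).
\end{equation}

\begin{lemma}\label{lem.modes}
For large $n$ we have $|V_n|\asymp k_n^3$, $|M_n|\lesssim k_n^2$ and $k_{n+1}-k_n\gtrsim1$. For large $k$, the distance $d=\dist(k^2,\Omega)$ satisfies $d\lesssim k$, and for all $w\in\mathcal D$,
\begin{align}
dS&\lesssim k|w(0)|+|w'(0)|+\norm f,\label{estC}\\
k|w(0)|&\lesssim dS+|w'(0)|+\norm f.\label{estD}
\end{align}
Moreover, for large $k$ and any prescribed values of $w(0)$ and $w'(0)$, there is $w\in\mathcal D$ with
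\begin{equation}\label{estE}
kS+\norm f\lesssim k|w(0)|+|w'(0)|.
\end{equation}
\end{lemma}

\begin{proof}
Take $w=\phi_n$ and $k=k_n$. Then $S\gtrsim\norm w=1$, and \eqref{estB} with $\gamma=\rho$ gives $S\lesssim1$. Together with \eqref{estA}, this proves the bounds for $V_n$ and $M_n$. Next take $k=k_{n+1}$ and a unit vector $w$ in the span of $\phi_n$ and $\phi_{n+1}$ with $Y_3(0)=0$. Then $\norm f\leq4k(k_{n+1}-k_n)$, so \eqref{estA} gives $k_{n+1}-k_n\gtrsim1$. In particular, the number of $k_n$ in an interval of length one is uniformly bounded.

Let $\delta=\min_n|k_n-k|$, and suppose that $\delta>0$. Then $\sum_n(k_n-k)^{-2}\lesssim\delta^{-2}+\delta^{-1}$. Since $|k_n^4-k^4|\asymp|k_n-k|(k_n+k)^3$, formula \eqref{green} and Parseval's identity give
\begin{equation}\label{parseval}
\norm w\lesssim(\delta^{-1}+\delta^{-1/2})\big(|w(0)|+k^{-1}|w'(0)|+k^{-1}\norm f\big).
\end{equation}
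The functions $w\in\mathcal D$ with $f=0$ form a two-dimensional space. As $\delta>0$, the map $w\mapsto(w(0),w'(0))$ is injective on this space, and hence bijective onto $\CC^2$. For the function with data $(1,0)$, \eqref{estB} and \eqref{parseval} give $1\leq S\lesssim\norm w\lesssim\delta^{-1}+\delta^{-1/2}$. Thus $\delta\lesssim1$, and $d\asymp k\delta\lesssim k$.

Estimate \eqref{estC} is trivial if $\delta=0$, and otherwise follows from \eqref{parseval} and \eqref{estB} with $\gamma=\rho$. Estimate \eqref{estD} follows from \eqref{green} with $n$ chosen so that $|k_n^2-k^2|=d$, since then $k_n\asymp k$.

Finally, choose $\tilde k\in[k,k+1]$ with $\min_n|k_n-\tilde k|\gtrsim1$, and let $w\in\mathcal D$ solve $(pw'')''=\tilde k^4\rho w$ with the prescribed data. Estimate \eqref{estC} at $\tilde k$ gives the bound for $kS$ in \eqref{estE}. Also $f=k^{-2}(\tilde k^4-k^4)w$, so $\norm f\lesssim kS$.
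\end{proof}

When $\rho$ and $p$ are absolutely continuous and $f=0$, equation \eqref{ampeq} for $c=(c_\nu)_\nu$ reads
\begin{equation}\label{ode}
c'=(kqJ+\Theta)c,\qquad J=\diag(\nu),\qquad\Theta_{\nu\nu'}=-\frac14\sum_r\Big(\frac{\nu'}\nu\Big)^r\frac{h_r'}{h_r}.
\end{equation}
By \eqref{amps}, the conditions $Y_2(\ell)=Y_3(\ell)=0$ imply
\begin{equation}\label{tip}
(1-i)c_i(\ell)+(1+i)c_{-i}(\ell)=2c_{-1}(\ell).
\end{equation}

\begin{lemma}\label{lem.cos}
If the panel is regular, then $1+\dist(k^2,\Omega)\asymp1+k|\cos\tau k|$ for large $k$.
\end{lemma}

\begin{proof}
Choose $w\in\mathcal D$ with $f=0$, $w'(0)=0$ and $S=1$. By \eqref{estC} and \eqref{estD}, $\dist(k^2,\Omega)\asymp k|w(0)|$.

The matrix $\Theta$ has bounded variation, and its diagonal entries all equal one real function $\Theta_0$. Define $W_{\nu\nu}=0$ and $W_{\nu\nu'}=\Theta_{\nu\nu'}/((\nu-\nu')q)$ for $\nu\neq\nu'$, so that $\Theta-\Theta_0I=q(JW-WJ)$. Then $\tilde c=(I+k^{-1}W)c$ satisfies
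\[
d\tilde c=(kqJ+\Theta_0I)\tilde c\,d\xi+k^{-1}\big((W\Theta-\Theta_0W)\,d\xi+dW\big)c .
\]
The last term has total variation $O(1/k)$, and $\tilde c-c=O(1/k)$. Integrating as in \eqref{voc}, we find
\[
|c_1(0)|+|c_{-1}(\ell)|=O(1/k),\qquad c_{\pm i}(\ell)=e^{\pm i\tau k+\int_0^\ell\Theta_0}\,c_{\pm i}(0)+O(1/k).
\]
Now \eqref{tip} gives $c_{-i}(0)=ie^{2i\tau k}c_i(0)+O(1/k)$, and $Y_1(0)=0$ gives $c_{-1}(0)=c_1(0)+ic_i(0)-ic_{-i}(0)$. Hence $|Y(0)|\lesssim|c_i(0)|+1/k$, and \eqref{estA} shows that $|c_i(0)|\asymp1$. The claim follows from
\[
w(0)=\sum_\nu c_\nu(0)=(1+i)(1+e^{2i\tau k})c_i(0)+O(1/k).\qedhere
\]
\end{proof}

We return to the coupled system. Let $\omega=k^2$ be large, let $v=((v_j)_j,z,\theta)\in D(L)$, and put $f=\omega^{-1}(L-\omega^2)v$. Each $v_j$ satisfies \eqref{panel} with the $j$th component of $f$. Denote the corresponding quantities by $Y^j$ and $S_j$, and let
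\[
d_j=\dist(\omega,\Omega_j)\lesssim k,\qquad S=\sum_jS_j,\qquad E=\norm f+k^{-2}S .
\]
The last two components of $(L-k^4)v=k^2f$ give
\begin{equation}\label{body}
\sum_jY_3^j(0)=mkz+O(E/k),\qquad|\theta|\lesssim E .
\end{equation}
Lemmas \ref{lem.BV} and \ref{lem.modes} therefore give, for every panel,
\begin{gather}
S_j\lesssim|z|+|Y_3^j(0)|+E/k,\qquad S_j\lesssim\norm v+E/k,\label{c1}\\
d_jS_j\lesssim k|z|+E,\qquad k|z|\lesssim d_jS_j+E,\label{c2}
\end{gather}
and, for every damped panel,
\begin{equation}\label{c3}
S_j\lesssim\norm{\Gamma^{1/2}v}+E/k .
\end{equation}

\begin{lemma}\label{lem.upper}
If all panels are damped, let $\Delta=0$. Otherwise assume {\rm(S2)} and let $\Delta=\Delta_n$, where $n$ minimizes $|\lambda_n-\omega|$. Then for large $\omega>0$,
\[
\norm x\lesssim(1+\Delta)^2\norm{(i\omega-A)x},\qquad x\in D(A).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{hautus}
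\norm v\lesssim(1+\Delta)\norm{\Gamma^{1/2}v}+\omega^{-1}\norm{(L-\omega^2)v},\qquad v\in D(L).
\end{equation}
Put $\Xi=(1+\Delta)\norm{\Gamma^{1/2}v}+E$. It is enough to prove $S_j\lesssim\Xi$ for all $j$, because the term $k^{-2}S$ in $E$ can then be absorbed and $\norm v\lesssim S+E$. For damped panels this bound follows from \eqref{c3}.

Suppose that there are undamped panels. Let $\Phi_n$ belong to panel $j_0$, so that $d_{j_0}=|\lambda_n-\omega|$. Some damped panel $j$ has $d_j\leq\Delta+d_{j_0}$. For this panel, \eqref{c2}, \eqref{c3} and $d_j\lesssim k$ yield
\begin{equation}\label{zbound}
k|z|+E\lesssim(\Delta+d_{j_0})\norm{\Gamma^{1/2}v}+E\lesssim(1+d_{j_0})\,\Xi .
\end{equation}
If $j\neq j_0$ is undamped, then $d_j\geq d_{j_0}$, and $d_j+d_{j_0}\gtrsim1$ by (S2). Thus $d_j\gtrsim1+d_{j_0}$, and \eqref{c2} and \eqref{zbound} give $S_j\lesssim\Xi$. The same two estimates give $S_{j_0}\lesssim\Xi$ if $d_{j_0}\geq1$. If $d_{j_0}<1$, then $k|z|\lesssim\Xi$. All other panels have been estimated, so \eqref{body} gives $|Y_3^{j_0}(0)|\lesssim\Xi$, and \eqref{c1} gives $S_{j_0}\lesssim\Xi$. This proves \eqref{hautus}.

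Now let $x=(v,g)\in D(A)$, $y=(y_1,y_2)=(i\omega-A)x$ and $\eta=\norm y+\norm{\Gamma^{1/2}v}$. Let $Q=U\Lambda$ be the polar decomposition, with $\Lambda=L^{1/2}$. Since $Q$ is onto, $U^*$ is an isometry. The vectors $v_\pm=(v\pm iU^*g)/2$ satisfy
\[
2i(\omega\mp\Lambda)v_\pm=y_1-\Gamma v\pm iU^*y_2,\qquad\norm x^2=2\norm{v_+}^2+2\norm{v_-}^2 .
\]
Let $v_0\in D(L)$ be the projection of $v_+$ onto the spectral subspace of $\Lambda$ for $[\omega-1,\omega+1]$. By the spectral theorem,
\[
\norm{v_-}+\norm{v_+-v_0}+\omega^{-1}\norm{(L-\omega^2)v_0}\lesssim\eta .
\]
As $v=v_++v_-$, we also have $\norm{\Gamma^{1/2}v_0}\lesssim\eta$. Applying \eqref{hautus} to $v_0$ and using \eqref{diss}, we get
\[
\norm x\lesssim(1+\Delta)\eta\leq(1+\Delta)\big(\norm y+\norm x^{1/2}\norm y^{1/2}\big).
\]
Young's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem.lower}
Assume that some panel is undamped and that $i\R\subset\varrho(A)$. There are real numbers $s_n=\lambda_n+O(1)$ such that $\norm{R(is_n,A)}\gtrsim1+\Delta_n^2$. If {\rm(S2)} fails, then the resolvent is unbounded on $i\R$.
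\end{lemma}

\begin{proof}
It suffices to consider large $n$. Let $k^2=\lambda_n$. Given $\zeta=(\zeta_1,\zeta_2)\in\CC^2$, apply \eqref{estE} on each panel with the data $(\zeta_1,\sigma_j\zeta_2)$. This produces $\chi\in D(L)$ whose last two components are $\zeta$ and which satisfies
\begin{equation}\label{corr}
\norm\chi\lesssim|\zeta|,\qquad\norm{(L-k^4)\chi+k^4(0,\zeta)}\lesssim k^3|\zeta_1|+k^2|\zeta_2| .
\end{equation}

Take $\zeta=k^{-4}P_n$. By Lemma \ref{lem.modes}, $\zeta_1=O(k^{-1})$ and $\zeta_2=O(k^{-2})$. Then \eqref{loads} and \eqref{corr} give $\norm{\Phi_n+\chi}\to1$ and $\norm{(L-\lambda_n^2)(\Phi_n+\chi)}\lesssim\lambda_n$. Hence $L$ has an eigenvalue $s_n^2$ with $s_n=\lambda_n+O(1)$.

Let $\psi$ be a corresponding unit eigenvector. Apply \eqref{body}--\eqref{c2} to $\psi$ at $\omega=s_n$, where $f=0$. The second estimate in \eqref{c1} gives $S\lesssim1$. Then \eqref{body} gives $\sqrt{s_n}\,|z|\lesssim1$, and \eqref{c2} gives $(1+d_j)S_j\lesssim1$. On damped panels $1+d_j\gtrsim1+\Delta_n$, and so
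\[
\norm{\Gamma^{1/2}\psi}\lesssim(1+\Delta_n)^{-1}.
\]
The vector $\Psi=(\psi,(is_n)^{-1}Q\psi)$ satisfies $A_0\Psi=is_n\Psi$ and $\norm\Psi^2=2$. Let $x=(v,g)=R(is_n,A)\Psi$. By the skew-adjointness of $A_0$ and by \eqref{diss},
\[
2=\langle(is_n-A)x,\Psi\rangle=\langle\Gamma v,\psi\rangle\leq\big(2\norm{R(is_n,A)}\big)^{1/2}\norm{\Gamma^{1/2}\psi}.
\]
This proves the first claim.

Suppose that $\lambda_{n+1}-\lambda_n\to0$ along a subsequence. Choose a unit vector $\Phi=\alpha\Phi_n+\alpha'\Phi_{n+1}$ such that the first entry of $P=\alpha P_n+\alpha'P_{n+1}$ is zero. Use \eqref{corr} with $\zeta=k^{-4}P=(0,O(k^{-2}))$, and put $v=\Phi+\chi$. Along the subsequence, $\norm v\to1$, $\Gamma v=\Gamma\chi\to0$ and
\[
\norm{(L-\lambda_n^2)v}\lesssim\lambda_{n+1}^2-\lambda_n^2+1=o(\lambda_n).
\]
By \eqref{lift}, $\norm{R(i\lambda_n,A)}$ is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
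Complex conjugation shows that the resolvent has the same norm at $i\omega$ and $-i\omega$, and the resolvent is bounded on compact subsets of $\varrho(A)$. Hence Lemmas \ref{lem.axis} and \ref{lem.upper} give exponential stability when all panels are damped, sufficiency in (a), and the upper bound in (c). Lemmas \ref{lem.axis} and \ref{lem.lower} give necessity in (a) and the lower bound in (c).

By Lemma \ref{lem.modes}, the frequency $\lambda_n$ closest to a large $\omega$ is comparable to $\omega$, and $\Delta_n\lesssim\lambda_n^{1/2}$. The rest of (c) now follows from \cite[Thm.~2.4]{BT}.

Suppose that only one panel is undamped. Then (S2) follows from the gap estimate in Lemma \ref{lem.modes}. If $\sum_{\lambda_n=\lambda}\alpha_nP_n=0$, then the corresponding combination of modes solves the beam equation with four vanishing initial values at $\xi=0$. It is therefore zero, and (S1) holds.
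\end{proof}

\begin{remark}\label{rem.lower}
We will use a standard lower bound (compare \cite{BD}). Suppose that $i\R\subset\varrho(A)$ and that $\norm{R(is,A)}\gtrsim s^\alpha$ along an increasing unbounded sequence whose consecutive terms have bounded ratios. For each large $t$ there are then $0<s\lesssim t^{1/\alpha}$ and a unit vector $x\in D(A)$ with $\norm{(is-A)x}\leq1/(2t)$. It follows that $\norm{T(t)x-e^{ist}x}\leq1/2$ and $\norm{Ax}\lesssim t^{1/\alpha}$. Hence $\norm{T(t)A^{-1}}\gtrsim t^{-1/\alpha}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm.odd}]
Let panel $j_0$ be undamped, and let $k^2\in\Omega_{j_0}$ be large. Lemma \ref{lem.cos} gives $|\cos\tau_{j_0}k|\lesssim1/k$. If $\tau_j=a\tau_{j_0}$ with $a$ odd, then $|\cos\tau_jk|\leq a|\cos\tau_{j_0}k|$, and the same lemma gives $\dist(k^2,\Omega_j)\lesssim1$. So the stated condition implies (S3), and with it exponential stability.

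Suppose now that for some undamped panel $j_0$ none of the ratios $r_j=\tau_j/\tau_{j_0}$, with $j$ damped, is an odd integer. Then $\cos(\pi r_j/2)\neq0$. For $k=(2a+1)\pi/(2\tau_{j_0})$ with $a\in\mathbb N$, we have
\[
\cos\tau_{j_0}k=0,\qquad\cos\tau_jk=\cos(\pi r_j/2+\pi ar_j).
\]
For a sufficiently small $\eps>0$, the numbers $|\cos\tau_jk|$ are bounded away from zero on the set of $a$ such that $\dist(ar_j,\mathbb Z)<\eps$ for all damped $j$. This set is infinite and has bounded gaps, because rotations of a torus are uniformly recurrent. For large $a$ in this set, Lemma \ref{lem.cos} gives $\dist(k^2,\Omega_{j_0})\lesssim1$, and $\dist(k^2,\Omega_j)\gtrsim k$ for all damped $j$. Thus there is $\lambda_n=k^2+O(1)$ with $\Delta_n^2\gtrsim\lambda_n$. Theorem \ref{thm.main}(c) and Remark \ref{rem.lower} give $\norm{T(t)A^{-1}}\asymp t^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rates}]
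Clearly $\tau_1=\tau_2=1$. We claim that
\begin{equation}\label{shift}
|\cos k|\asymp k^{-\beta}\qquad\text{for large $k$ with }k^2\in\Omega_2 .
\end{equation}
Given \eqref{shift}, Lemma \ref{lem.cos} for panel $1$ yields $\Delta_n^2\asymp\lambda_n^{1-\beta}$ for large $n$. The ratios $\lambda_{n+1}/\lambda_n$ are bounded by Lemma \ref{lem.modes}, so the theorem follows from Theorem \ref{thm.main} and Remark \ref{rem.lower}.

To prove \eqref{shift}, let $w$ be a real eigenfunction of panel $2$ with frequency $k^2$, and put $\varphi(\xi)=\xi^{\beta-1}$. The amplitudes $c_{\pm1}$ are real and $c_{-i}=\overline{c_i}$. In terms of $b_\pm=p_2^{1/2}c_{\pm1}$ and $b=(1-i)p_2^{1/2}c_i$, equation \eqref{ode} becomes
\[
b'=ikb+\varphi(b_--ib_+),\qquad b_+'=kb_+-\varphi\im b,\qquad b_-'=-kb_-+\varphi\re b .
\]
The conditions $Y_0(0)=Y_1(0)=0$ and \eqref{tip} give
\[
b_+(0)=\im b(0),\qquad b_-(0)=-\re b(0),\qquad\re b(1)=b_-(1).
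\]
Normalize $w$ so that $|b(0)|=1$ and $\re b(0)\geq0$. By \eqref{estA}, the functions $b$ and $b_\pm$ are bounded uniformly in $k$.

Let $G(\xi)=\int_0^1e^{-k|\xi-\eta|}\varphi(\eta)\,d\eta$. Splitting the integral at $\eta=1/k$ shows that $G\lesssim k^{-\beta}$ uniformly, while $G(\xi)=O(1/k)$ for each fixed $\xi>0$. Hence $G(1)=o(k^{-\beta})$, and $\int_0^1\varphi G=o(k^{-\beta})$ by dominated convergence. We have
\begin{align*}
b_-(\xi)&=-e^{-k\xi}\re b(0)+O(G(\xi)),\\
b_+(\xi)&=e^{-k(1-\xi)}b_+(1)+\int_\xi^1e^{-k(\eta-\xi)}\varphi(\eta)\im b(\eta)\,d\eta .
\end{align*}
In particular $\im b(0)=O(k^{-\beta})$, so $b(0)\to1$. Inserting these formulas in the equation for $b$ gives, uniformly in $\xi$,
\begin{equation}\label{bexp}
e^{-ik\xi}b(\xi)=b(0)-\int_0^\xi e^{-(1+i)k\eta}\varphi(\eta)\,d\eta+o(k^{-\beta})=1+o(1).
\end{equation}
Put $\vartheta=\int_0^1e^{-k\eta}\varphi(\eta)\sin k\eta\,d\eta$. Then $k^\beta\vartheta\to\int_0^\infty e^{-s}s^{\beta-1}\sin s\,ds$, which is positive because $e^{-s}s^{\beta-1}$ is strictly decreasing. The formula for $b_+(0)$ now gives $\im b(0)=\vartheta+o(k^{-\beta})$, and \eqref{bexp} gives $\im(e^{-ik}b(1))=2\vartheta+o(k^{-\beta})$. Therefore
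\[
(1+o(1))\cos k-\big(2\vartheta+o(k^{-\beta})\big)\sin k=\re b(1)=b_-(1)=o(k^{-\beta}).
\]
This implies first that $|\sin k|\to1$, and then \eqref{shift}.
\end{proof}

\section{Robust Output Regulation of the Model}\label{sec.reg}

We add a disturbance through a bounded operator $B_d$ and consider
\[
\dot x=Ax+Bu+B_dw_d,\qquad e=Cx-y_{ref}.
\]
The signals are $y_{ref}(t)=\sum_{r=1}^My_re^{i\omega_rt}$ and $w_d(t)=\sum_{r=1}^Mw_{d,r}e^{i\omega_rt}$, with known distinct real frequencies $\omega_r$ and arbitrary amplitudes. As in \cite{GHP}, a controller has the form
\[
\dot\zeta=\mathcal G_1\zeta+\mathcal G_2e,\qquad u=K\zeta-\kappa e,
\]
where $\mathcal G_1$ generates a $C_0$-semigroup on a Hilbert space $Z$ and $\mathcal G_2$, $K$, $\kappa$ are bounded. The closed-loop generator is
\[
A_e=\begin{bmatrix}A-B\kappa C&BK\\ \mathcal G_2C&\mathcal G_1\end{bmatrix}.
\]

\textbf{The Robust Output Regulation Problem.} Find a controller with the following properties.
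\begin{enumerate}
\item[(a)] $A_e$ generates an exponentially stable semigroup.
\item[(b)] The error $e(t)$ decays exponentially for all initial states and amplitudes.
\item[(c)] Property (b) persists when $A$ is replaced by another generator and $B$, $B_d$, $C$ by other bounded operators, as long as (a) remains true.
\end{enumerate}

\begin{theorem}\label{thm.reg}
The problem is solvable if and only if $T(t)$ is exponentially stable and $|\omega_r|\notin\Omega_j$ for every $r$ and every undamped panel $j$. In that case it is solved, for any $c_0,\dots,c_M>0$, by the passive controller on $Z=(\CC^2)^M$ with
\[
\mathcal G_1=\diag(i\omega_rI)_{r=1}^M,\qquad K=\begin{bmatrix}c_1I&\cdots&c_MI\end{bmatrix},\qquad\mathcal G_2=-K^*,\qquad\kappa=c_0I .
\]
\end{theorem}

The sufficiency proof follows the passivity and internal model arguments of \cite{RW,Pau}. The necessity of exponential stability is a compactness argument in the spirit of \cite{Gib}.

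\begin{proof}
If (a) holds, every closed-loop solution approaches a solution $\sum_re^{i\omega_rt}(x_r,\zeta_r)$ with $(x_r,\zeta_r)\in D(A_e)$ at an exponential rate. So (b) is equivalent to the vanishing of all $e_r=Cx_r-y_r$.

\emph{Necessity.} If $Ax=i\omega x$, then $Cx=0$ by Lemma \ref{lem.axis}, so $A_e(x,0)=i\omega(x,0)$. Thus (a) implies $i\R\subset\varrho(A)$. If the resolvent of $A$ were unbounded on $i\R$, there would be unit vectors $x^n$ with $(is_n-A)x^n\to0$ and $|s_n|\to\infty$. Then $A^{-1}x^n\to0$, so $x^n\to0$ weakly and $Cx^n\to0$. This gives $(is_n-A_e)(x^n,0)\to0$, contradicting (a).

Suppose next that $|\omega_r|$ is the frequency of a mode $\phi$ of an undamped panel $j$. Take $w_d=0$ and any $y_r=(z,\theta)$. By (b), we have $(i\omega_r-A)x_r\in\mathcal R(B)$ and $Cx_r=y_r$. The velocity of panel $j$ then satisfies \eqref{panel} with $k^2=|\omega_r|$ and $f=0$, and \eqref{green} gives
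\[
(p_j\phi'')'(0)\,z=\sigma_j(p_j\phi'')(0)\,\theta .
\]
As $(z,\theta)$ is arbitrary, all four initial values of $\phi$ vanish, which is impossible.

\emph{Sufficiency.} For the passive controller, $A_e$ has compact resolvent and
\begin{equation}\label{cldiss}
\re\langle A_e(x,\zeta),(x,\zeta)\rangle=-\norm{\Gamma^{1/2}v}^2-c_0|Cx|^2 .
\end{equation}
If $A_e(x,\zeta)=i\omega(x,\zeta)$, it follows that $\Gamma v=0$, $(i\omega-\mathcal G_1)\zeta=0$ and $(i\omega-A)x=BK\zeta$. If $\omega$ is not one of the $\omega_r$, then $\zeta=0$ and hence $x=0$. If $\omega=\omega_r$, then Lemma \ref{lem.axis} gives $x=0$, and $\zeta=0$ because $BK$ is injective on the kernel of $i\omega_r-\mathcal G_1$. Thus $i\R\subset\varrho(A_e)$.

Suppose that $(is_n-A_e)(x^n,\zeta^n)\to0$ for a bounded sequence $(x^n,\zeta^n)$ and $|s_n|\to\infty$. Then $Cx^n\to0$ by \eqref{cldiss}, and $\zeta^n\to0$ because $\mathcal G_1$ is bounded. So $(is_n-A)x^n\to0$, and $x^n\to0$ by the exponential stability of $T(t)$. The resolvent of $A_e$ is therefore bounded on $i\R$, which proves (a).

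For any plant for which (a) holds, we have $(i\omega_r-\mathcal G_1)\zeta_r=\mathcal G_2e_r$. The $r$th block of this equation is $0=-c_re_r$. This proves (b) and (c).
\end{proof}

\section{Conclusion}\label{sec.con}
We characterized exponential stability and the solvability of robust output regulation for a satellite with nonuniform panels and bounded nonnegative viscous damping. For two regular panels, damping in both gives exponential stability for all lengths. Damping in only one gives it exactly for odd integer ratios of the effective lengths, and gives the rate $1/t$ otherwise. We have not determined the decay rates when (S2) fails, which can happen only if at least two panels are undamped.

\end{document}
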